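# Signal-Agnostic Sampling of Gaussian Processes through Queues: The Value of Letting Samples Wait

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ornee and Sun showed that, when an Ornstein-Uhlenbeck (OU) process is sampled through a queue, it suffices to use *stop-and-wait* policies, which sample only when the server is idle. We determine how far this conclusion can fail for other signals. We consider stationary Gaussian signals, signal-agnostic samplers, i.i.d. service times with a finite positive mean, and the optimal estimator based on all delivered samples. Without a sampling rate constraint, and for every service time distribution, there are signals with rational spectra on which a periodic sampler beats every stop-and-wait policy by an arbitrarily large factor. We then solve the problem for signals whose spectral density tends to that of the OU process in $L^1$. The smallest achievable real-time error tends to the *offline interpolation* error of the OU process, and uniform sampling approaches this limit. If the service times have unbounded support, stop-and-wait policies obtain none of this gain: their error converges, uniformly over policies, to the OU age penalty. Finally, stop-and-wait sampling loses nothing if the service times are positive and the covariance function is continuously differentiable and totally positive.

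## I. Introduction

A basic rule in the design of status update systems is that a sample should not wait in a queue. A sampler that knows the state of the server can postpone each sample until the server is free. The delivery times stay the same, and every delivered sample becomes fresher. For this reason, much of the work on the age of information and on remote estimation optimizes over *stop-and-wait* policies [1]–[4].

Ornee and Sun [1] studied this problem for the Ornstein-Uhlenbeck (OU) process
$$dX_t=-\theta X_t\,dt+\sigma\,dW_t .$$
They showed that sampling can be suspended while the server is busy [1, Lemma 6]. They also showed that the error of a signal-agnostic sampler is a function of the age [1, Lemma 4]. In their comparisons, uniform sampling performs poorly at high load because it builds up a backlog. They proposed extending the structure of their optimal samplers to more general signals.

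In this paper, we keep their queue, their packets and their error criterion. The signal is still stationary and Gaussian, but it need not be Markov. An estimator with memory then cares about the *pattern* of the sampling times as well as their freshness. A queue preserves a chosen pattern at the price of delay, whereas a stop-and-wait sampler lets the service times break the pattern. Our contributions, all for signal-agnostic samplers, are as follows:

- We find exactly how far the optimum of [1] can be lowered by a vanishing $L^1$ perturbation of the OU spectral density. The limit is the offline interpolation error at the highest feasible sampling rate (Theorem 1). Uniform sampling approaches it, and the converse covers all sampling patterns, including those with arbitrarily close samples.

- If the service times have unbounded support, no stop-and-wait policy benefits from such a perturbation (Theorem 2). The age formula of [1] is then robust within the stop-and-wait class, but the reduction to this class is not.

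- Without a rate constraint, stop-and-wait sampling can lose an unbounded factor for every service time distribution. Uniform sampling with a stable queue achieves this separation if and only if its samples wait with positive probability (Theorem 3).

- For positive service times, the stop-and-wait reduction does extend to continuously differentiable, totally positive covariances, such as cascades of OU filters (Theorem 4).

### A. Related Work

Optimal sampling for age penalties was studied in [2], [3], and for the Wiener and OU processes in [4], [1]. In these models, the latest sample makes the earlier ones obsolete.

The closest work is that of Shisher, Sun, and Hou [5], [6]. They showed that the error for a non-Markov source can be non-monotonic in the age, so that sending an old sample from a buffer can help. They report gains of up to a factor of 3 in experiments, and prove approximate monotonicity for sources that are nearly Markov in conditional mutual information. Their estimator uses one packet. Our lower bounds allow the stop-and-wait estimator to use its entire history, so its error is not a function of the age. Receiver memory was studied in [7] and, for correlated Wiener processes under stop-and-wait sampling, in [8]. We know of no earlier unbounded separation for estimators with full memory, and of no counterpart of Theorems 1 and 2.

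Several of our tools are classical. A spectral gap permits perfect prediction [9], and periodic gaps were used by Landau [10]. We also use Ingham's inequality [11], Kohlenberg's bandpass sampling pattern [12], dimension counting in the spirit of [13], the frequency decomposition of periodic nonuniform sampling [14], a leverage bound for exponential sums of the type in [15], and total positivity [16].

## II. Model and Formulation

### A. System Model

The signal $X_t$ is a real, zero-mean, stationary Gaussian process with covariance
$$r(t)=\int e_t(\xi)s(\xi)\,d\xi,\qquad e_t(\xi)=e^{2\pi i\xi t}.$$
The *density* $s$ is even, nonnegative, integrable, nonzero, and known to the sampler and estimator. The signal has *finite order* if $s$ is rational. It is then a linear output of a stable finite-dimensional OU process. The scalar OU process has
$$s_{\rm OU}(\xi)=\frac{\sigma^2}{\theta^2+4\pi^2\xi^2},\qquad \mathsf{mse}_\infty:=\|s_{\rm OU}\|_1=\frac{\sigma^2}{2\theta}.$$
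If $\|s-s_{\rm OU}\|_1\le\epsilon$, the two covariances differ by at most $\epsilon$ at every lag.

Sample $i\ge1$ is taken at time $S_i$, where $0\le S_1\le S_2\le\cdots$. The packet $(S_i,X_{S_i})$ enters a first-come, first-served queue. Its service starts at $G_i=\max\{S_i,D_{i-1}\}$ and ends at $D_i=G_i+Y_i$, where $D_0=0$. The service times $Y_i$ are i.i.d. copies of $Y\ge0$, independent of the signal, with $0<\mathbb E[Y]<\infty$. Deliveries are acknowledged immediately.

Let $\mathcal D_t=\{S_i:D_i\le t\}$. The age is $\Delta_t=t-\max\mathcal D_t$, with $\Delta_t=\infty$ before the first delivery.

### B. Sampling Policies

A policy chooses the sampling times causally from the acknowledgements and from private randomness, without observing the signal. In particular,
$$(S_1,\dots,S_i)\ \text{ is independent of }\ (Y_i,Y_{i+1},\dots).\tag{1}$$
Let $\Pi$ be the set of such policies with $\liminf_n S_n/n\ge1/f_{\max}$ almost surely, where $f_{\max}\in(0,\infty]$. Unlike [1], we do not require policies to be regenerative.

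Let $\Pi_{\rm sw}\subset\Pi$ consist of the stop-and-wait policies, for which $S_{i+1}\ge D_i$ for all $i$. Uniform sampling, $S_i=(i-1)h$, is denoted by $\pi_h$. We write
$$h_*=\max\{\mathbb E[Y],1/f_{\max}\}.$$

### C. MMSE Estimator

The minimum mean-squared error (MMSE) for estimating $X_t$ from the samples at a set of times $\Gamma$ is
$$v_s(t|\Gamma)=\inf_{g\in{\rm span}\{e_\tau:\tau\in\Gamma\}}\int|e_t-g|^2s\,d\xi.\tag{2}$$
It is non-decreasing in $s$, non-increasing in $\Gamma$, and at most $\|s\|_1$. The timing is independent of the signal, so the conditional error of the MMSE estimator at time $t$ is $v_s(t|\mathcal D_t)$. For the OU process, this equals $p(\Delta_t)$, where $p(a)=\mathsf{mse}_\infty(1-e^{-2\theta a})$.

### D. Problem Formulation

Define
$$\mathsf{mse}(\pi,s)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tv_s(t|\mathcal D_t)\,dt .$$
We compare
$$\mathsf{mse}_{\rm all}(s)=\inf_{\pi\in\Pi}\mathsf{mse}(\pi,s)\quad\text{and}\quad \mathsf{mse}_{\rm sw}(s)=\inf_{\pi\in\Pi_{\rm sw}}\mathsf{mse}(\pi,s).$$
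For $s=s_{\rm OU}$, both equal the optimal time-average of $p(\Delta_t)$, which we call $\mathsf{mse}_{\text{age-opt}}$. This age problem is solved for regenerative policies in [1, Theorem 4].

## III. Main Results

### A. Signals Close to the OU Process

Suppose that the OU process is interpolated from all its samples on $h\mathbb Z$, past and future. As computed in Section IV-A, the average error is
$$\mathsf{mse}_{\rm off}(h)=\mathsf{mse}_\infty\Big(\coth(\theta h)-\frac1{\theta h}\Big).$$

**Theorem 1** (Exact Limit for General Policies). *For every service time distribution and every $f_{\max}$,*
$$\lim_{\epsilon\downarrow0}\ \inf_{\|s-s_{\rm OU}\|_1\le\epsilon}\mathsf{mse}_{\rm all}(s)=\mathsf{mse}_{\rm off}(h_*).$$
*The limit is unchanged if only finite-order signals and uniform sampling policies $\pi_h$, $h>h_*$, are allowed.*

**Theorem 2** (Stop-and-Wait Policies). *Suppose that $\mathbb P(Y>y)>0$ for all $y$. Then*
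$$\lim_{\epsilon\downarrow0}\ \sup_{\|s-s_{\rm OU}\|_1\le\epsilon}\ \sup_{\pi\in\Pi_{\rm sw}}\big|\mathsf{mse}(\pi,s)-\mathsf{mse}(\pi,s_{\rm OU})\big|=0 .$$

**Corollary 1.** *We have $\mathsf{mse}_{\rm off}(h_*)<\mathsf{mse}_{\text{age-opt}}$. If $Y$ has unbounded support, then for every $\epsilon>0$ there are $h>h_*$ and a finite-order signal with $\|s-s_{\rm OU}\|_1\le\epsilon$ such that*
$$\mathsf{mse}(\pi_h,s)\le\mathsf{mse}_{\rm off}(h_*)+\epsilon,\qquad \mathsf{mse}_{\rm sw}(s)\ge\mathsf{mse}_{\text{age-opt}}-\epsilon .$$

### B. General Gaussian Signals

**Theorem 3** (Unbounded Gain).

*(a) Let $h>\mathbb E[Y]$ and $h\ge1/f_{\max}$. If $\mathbb P(Y>h)=0$, then $\pi_h\in\Pi_{\rm sw}$. If $\mathbb P(Y>h)>0$, then for every $K$ there is a finite-order signal with*
$$\mathsf{mse}_{\rm sw}(s)>K\,\mathsf{mse}(\pi_h,s).$$

*(b) Let $f_{\max}=\infty$. For every service time distribution, including a constant, and every $K$, there are a finite-order signal and a periodic sampling policy $\pi$ with*
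$$\mathsf{mse}_{\rm sw}(s)>K\,\mathsf{mse}(\pi,s).$$

If $Y$ has unbounded support, part (a) applies at every sampling rate below the service rate, however light the load.

### C. Special Case: Totally Positive Covariances

A covariance is *totally positive* if $\det[r(x_j-y_k)]\ge0$ for all $n$, all $x_1<\dots<x_n$, and all $y_1<\dots<y_n$.

**Theorem 4.** *Suppose that $Y>0$ almost surely and that $r$ is continuously differentiable and totally positive. Then postponing every sample from $S_i$ to $G_i$ does not increase the error at any time. Hence $\mathsf{mse}_{\rm sw}(s)=\mathsf{mse}_{\rm all}(s)$.*

The kernel $e^{-\theta|t|}$ is totally positive, and convolution preserves this property [16]. Theorem 4 therefore covers the non-Markov densities $\sigma^2/\prod_{k=1}^n(\theta_k^2+4\pi^2\xi^2)$ with $n\ge2$ and $\theta_k>0$.

### D. Discussion of the Results

The limit in Theorem 1 depends on the service times only through their mean. On the most favorable nearby signals, the throughput of the queue matters and its delay does not. The support assumption in Theorem 2 cannot simply be removed. For constant $Y$, the uniform policies of Theorem 1 are themselves stop-and-wait policies.

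Our examples are worst-case signals, tailored to the sampling period. The proofs give no bound on their order, and the samples are noiseless, as in [1]. We make no claim about signal-aware samplers. Such a sampler can encode the state of the source in the digits of a real-valued time stamp, so that comparison calls for a different packet model.

## IV. Proof of the Main Results

The proofs of Theorems 1–3 have three steps. (i) A small change of the spectrum makes delay harmless to a periodic sampler. (ii) No small change of the spectrum can appreciably lower the *offline* error of a sampling pattern. (iii) For stop-and-wait policies, unpredictable service times turn this offline bound into a real-time bound.

### A. Preliminaries

Suppose that the nearest points of $\Gamma$ on the two sides of $t$ are at distances $a$ and $a'$. The Markov property gives
$$v_{s_{\rm OU}}(t|\Gamma)=\mathsf{mse}_\infty\frac{(1-e^{-2\theta a})(1-e^{-2\theta a'})}{1-e^{-2\theta(a+a')}}.\tag{3}$$
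The integral of (3) over a gap of length $\ell$ is $\mathsf{mse}_\infty(\ell\coth\theta\ell-1/\theta)=\ell\,\mathsf{mse}_{\rm off}(\ell)$. This function is convex and vanishes at $0$. By Jensen's inequality, if $\Lambda\subset[0,T]$ has at most $\lambda T$ points, then
$$\int_0^Tv_{s_{\rm OU}}(t|\Lambda+T\mathbb Z)\,dt\ge T\,\mathsf{mse}_{\rm off}(1/\lambda).\tag{4}$$

Call a density $b$ *regular* if $(1+\xi^2)b(\xi)$ is bounded above and below by positive constants. The next two lemmas are steps (i) and (ii).

**Lemma 1.** *Let $\Gamma$ be a $P$-periodic set with $n_0$ points per period, where $n_0\mathbb E[Y]<P$. Let $\pi$ sample at $\Gamma\cap[0,\infty)$. For every density $b$ and every $\epsilon>0$, there is a rational density $s$ with $\|s-b\|_1\le\epsilon$ and*
$$\mathsf{mse}(\pi,s)\le\frac1P\int_0^Pv_b(t|\Gamma)\,dt+\epsilon .$$

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $b$ be regular and let $\lambda,\eta>0$. There is $\epsilon>0$ such that*
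$$\int_0^T\big[v_b(t|\Lambda+T\mathbb Z)-v_s(t|\Lambda)\big]^+dt\le\eta T$$
*for all $T>0$, all $\Lambda\subset[0,T]$ with at most $\lambda T$ points, and all densities $s$ with $\|s-b\|_1\le\epsilon$.*

*Proof.* See Appendix B. ∎

For a stop-and-wait policy, define
$$\mathcal S_T=\{S_i:S_i\le T\},\qquad\Gamma_T=\mathcal S_T+T\mathbb Z,\qquad R_T(t)=\big[v_b(t|\Gamma_T)-v_s(t|\mathcal S_T)\big]^+.$$
Since $S_{i+1}-S_i\ge Y_i$, the number $N_T$ of samples taken by time $T$ satisfies $\limsup_T N_T/T\le1/\mathbb E[Y]$ almost surely. Also, $R_T\le\|b\|_1$. Apply Lemma 2 with $\lambda=2/\mathbb E[Y]$. For every $\eta>0$, it gives $\epsilon>0$ such that
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^TR_T\,dt\le\eta\quad\text{for all }\pi\in\Pi_{\rm sw}\text{ and }\|s-b\|_1\le\epsilon.\tag{5}$$

### B. Proof of Theorem 1

For the upper bound, apply Lemma 1 with $b=s_{\rm OU}$ and $\Gamma=h\mathbb Z$, and let $h\downarrow h_*$.

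For the lower bound, fix $\lambda>1/h_*$ and $\eta>0$, and take $\epsilon$ from Lemma 2. Every policy satisfies $D_n\ge\max\{S_n,Y_1+\dots+Y_n\}$. Hence $\mathcal D_T$ has at most $\lambda T$ points with probability tending to one. On this event, Lemma 2 and (4) give
$$\int_0^Tv_s(t|\mathcal D_t)\,dt\ge\int_0^Tv_s(t|\mathcal D_T)\,dt\ge T\big(\mathsf{mse}_{\rm off}(1/\lambda)-\eta\big)$$
whenever $\|s-s_{\rm OU}\|_1\le\epsilon$. Let $\lambda\downarrow1/h_*$ and $\eta\downarrow0$. ∎

### C. Proof of Theorem 2 and Corollary 1

Taking $g=e^{-\theta\Delta_t}e_{t-\Delta_t}$ in (2), or $g=0$ before the first delivery, gives $v_s(t|\mathcal D_t)\le p(\Delta_t)+4\epsilon$. It remains to prove the lower bound.

The idea is that any sample may turn out to have a very long service time. In that event, prediction shortly after the sample is nearly an offline problem. The sampler cannot know in advance when this will happen.

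Take $b=s_{\rm OU}$, fix $L>1$, and set
$$A=L^2,\qquad\kappa=2\,\mathsf{mse}_\infty e^{-2\theta L},\qquad q=\mathbb P(Y\ge A+L)>0.$$
We bound the integral of
$$d(t)=[p(\Delta_t)-\kappa-v_s(t|\mathcal D_t)]^+\le\mathsf{mse}_\infty$$
over $[L,T-A-L]$. If $\epsilon\le\kappa$, then $d(t)=0$ for $t<D_1$. For $t\in[D_i,D_{i+1})$ with $i\ge1$, there are three cases.

*Case 1: $\Delta_t\le A$.* These times contribute at most $\sum_i\zeta_i$, where
$$\zeta_i=\mathbf 1\{S_i\le T-A-L\}\int_0^A\big[p(a)-\kappa-v_s(S_i+a|S_1,\dots,S_i)\big]^+da .$$
By (1), $\zeta_i$ is independent of $Y_i$.

Suppose that $Y_i\ge A+L$ and $S_i\le T-A-L$. Then $(S_i,S_i+A+L)$ contains no point of $\Gamma_T$. By (3), $v_b(S_i+a|\Gamma_T)\ge p(a)-\kappa$ for $0\le a\le A$, and so $\zeta_i\le\int_{S_i}^{S_i+A}R_T\,dt$. The intervals $[S_i,S_i+A]$ for these indices are disjoint. Therefore
$$q\,\mathbb E\sum_i\zeta_i=\mathbb E\sum_i\zeta_i\mathbf 1\{Y_i\ge A+L\}\le\mathbb E\int_0^TR_T\,dt .$$

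*Case 2: $t$ is at distance at least $L$ from every sampling time.* By (3), $v_b(t|\Gamma_T)\ge\mathsf{mse}_\infty-\kappa$. Hence $d(t)\le R_T(t)$.

*Case 3: neither condition holds.* Then $S_i+A<t<S_{i+2}$, and $t$ is within $L$ of $S_{i+1}$ or $S_{i+2}$. For each $i$, such times have measure at most $4L$. They exist only if $[S_i,S_{i+2}]\cap[0,T]$ is longer than $A$, which holds for at most $2T/A$ indices. Their total measure is thus at most $8T/L$.

Combining the three cases with (5) yields
$$\mathsf{mse}(\pi,s_{\rm OU})-\mathsf{mse}(\pi,s)\le\kappa+\frac{8\,\mathsf{mse}_\infty}{L}+\Big(1+\frac1q\Big)\eta .$$
Choose $L$ large, then $\eta$ small, and then $\epsilon$. This proves Theorem 2.

For Corollary 1, note that deliveries occur at rate at most $1/h_*$, and that the age is at least the time since the last delivery. Jensen's inequality for the convex function $\ell\mapsto\int_0^\ell p$ gives $\mathsf{mse}_{\text{age-opt}}\ge h_*^{-1}\int_0^{h_*}p$. By (3), this is strictly larger than $\mathsf{mse}_{\rm off}(h_*)$. The rest follows from Theorems 1 and 2. ∎

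### D. Proof of Theorem 3

Let $s_0(\xi)=2/(1+4\pi^2\xi^2)$, so that $\|s_0\|_1=1$. For a bounded symmetric set $\mathcal E$, the density $b_M=s_0+M\mathbf 1_{\mathcal E}$ is regular. A set is *$y$-separated* if its distinct points are at least $y$ apart.

**Lemma 3.** *Let $K>0$.*

*(a) Let $\mathcal E=\{|\xi|<1/(2h)\}$. Then $v_{b_M}(t|h\mathbb Z)\le4$ for all $t$ and $M$. For every $y>h$ and $\gamma>0$, there are $M$ and $L\ge\gamma$ such that $v_{b_M}(0|\Gamma)\ge K$ whenever $\Gamma$ avoids $(-\gamma,\gamma)$ and $\Gamma\cap(0,L)$ is $y$-separated.*

*(b) Let $\mathcal E=\{1/4<|\xi|<3/4\}$. Then $v_{b_M}(t|\{0,\frac12\}+2\mathbb Z)\le9$ for all $t$ and $M$. There are $M_0$ and $L\ge1$ such that $v_{b_M}(0|\Gamma)\ge K$ whenever $M\ge M_0$ and, for some $a\in[\frac14,\frac34]$, every point of $\Gamma\cap(-L,L)$ is within $1/L$ of $a+\mathbb Z$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 3(a).* The first assertion is immediate. For the second, choose $y>h$ with $q=\mathbb P(Y\ge y)>0$, and let $\gamma=\mathbb E[Y]/8$. Take $M$ and $L$ from Lemma 3(a), and let $m=\lceil L/y\rceil$. Take $\epsilon\le1$ from (5), with $b=b_M$ and $\eta=q^mK/4$. Lemmas 1 and 3(a) give a rational density with $\|s-b_M\|_1\le\epsilon$ and $\mathsf{mse}(\pi_h,s)\le5$.

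Fix $\pi\in\Pi_{\rm sw}$. With the convention $S_0=0$, define
$$J_i=(S_{i-1}+\gamma,S_i-\gamma)\cap[0,T-L],\qquad \zeta_i=\int_{J_i}\big[K-v_s(t|S_1,\dots,S_{i-1})\big]^+dt .$$
The event $\{Y_i,\dots,Y_{i+m-1}\ge y\}$ has probability $q^m$, and it is independent of $\zeta_i$ by (1). On this event, $S_i,\dots,S_{i+m}$ are $y$-separated and $S_{i+m}\ge S_i+L$. Lemma 3(a) then applies to $\Gamma_T-t$ for every $t\in J_i$, so $\zeta_i\le\int_{J_i}R_T\,dt$. The $J_i$ are disjoint, and hence
$$q^m\,\mathbb E\sum_i\zeta_i\le\mathbb E\int_0^TR_T\,dt .$$

For $t\in J_i$, we have $\mathcal D_t\subset\{S_1,\dots,S_{i-1}\}$. Also, $\sum_i|J_i|\ge T-L-2\gamma(N_T+1)$, so $\liminf_T\frac1T\sum_i|J_i|\ge3/4$ almost surely. By Fatou's lemma and (5),
$$\mathsf{mse}(\pi,s)\ge\tfrac34K-q^{-m}\eta=K/2 .$$
Since $K$ is arbitrary, part (a) follows.

*Proof of Theorem 3(b).* If $Y$ is not constant, some $h>\mathbb E[Y]$ has $\mathbb P(Y>h)>0$, and part (a) applies.

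Let $Y$ be constant. Take $\mathcal E$, $M_0$ and $L$ from Lemma 3(b), and set
$$\delta=\frac1{64L^2},\qquad M=\max\{M_0,(K+1)/\delta\}.$$
Choose the time unit so that $Y=1-\delta$. Take $\epsilon\le1$ from Lemma 2, with $b=b_M$, $\lambda=3$ and $\eta=K/12$. By Lemma 1, there is a rational $s$ with $\|s-b_M\|_1\le\epsilon$ on which sampling at $\{0,\frac12\}+2\mathbb Z$ has error at most $10$.

It suffices to show that every stop-and-wait policy satisfies
$$\int_0^Tv_s(t|\mathcal S_T)\,dt\ge KT/4\quad\text{for all large }T.\tag{6}$$

*Case 1: $N_T\le(1-\delta)T$.* Let $s'=\min\{s,M\mathbf 1_{\mathcal E}\}$, so that $\|s'\|_1\ge M-\epsilon$. For a unit vector $g\in L^2(s')$, Plancherel's identity gives
$$\int|\langle e_t,g\rangle_{L^2(s')}|^2dt=\int|g|^2s'^2\,d\xi\le M.$$
Sum this over an orthonormal basis of ${\rm span}\{e_\tau:\tau\in\mathcal S_T\}$. Since $v_s\ge v_{s'}$, the left side of (6) is at least $T(M-\epsilon)-N_TM\ge KT$.

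*Case 2: $N_T>(1-\delta)T$.* The server is idle for at most $2\delta T+1$ time units in $[0,T]$. Call $t\in[L,T-L]$ *good* if the idle time in $(t-L,t+L)$ is at most $1/(2L)$. By Markov's inequality, the other points of $[L,T-L]$ have measure at most $4L^2(2\delta T+1)=T/8+4L^2$.

The window of a good point contains at most $4L$ gaps between samples. Thus any two samples in it differ by an integer, up to an error of $4L\delta+1/(2L)\le1/L$. By Lemma 3(b), $v_{b_M}(t|\Gamma_T)\ge K$ at every good point of the disjoint intervals $[S_j-\frac34,S_j-\frac14]$. These points have measure at least $N_T/2-T/8-O(1)\ge T/3$ for large $T$. Lemma 2 now gives (6). ∎

### E. Proof of Theorem 4

The postponed policy can run the original policy virtually, because the delivery times are unchanged. It therefore belongs to $\Pi_{\rm sw}$.

Fix $t_1<\dots<t_n<t$. The matrix $C=[r(t_j-t_k)]$ is positive definite, since a nonzero exponential sum vanishes only on a null set. Let $\sum_kc_kX_{t_k}$ be the MMSE estimate of $X_t$, and define
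$$g(x)=r(t-x)-\sum_kc_kr(t_k-x).$$
By orthogonality, $g(t_j)=0$.

By Cramer's rule, $c_j\det C$ is the determinant of $C$ with its $j$-th column point replaced by $t$. Sorting the column points takes $n-j$ transpositions, so $(-1)^{n-j}c_j\ge0$.

By the Schur complement formula, $g(x)\det C$ is the determinant with row points $(t_1,\dots,t_n,t)$ and column points $(t_1,\dots,t_n,x)$. For $x$ slightly larger than $t_j$, sorting again takes $n-j$ transpositions. Hence $(-1)^{n-j}g'(t_j)\ge0$.

Differentiating the error with the optimal coefficients held fixed gives
$$\frac{\partial}{\partial t_j}v_s(t|t_1,\dots,t_n)=-2c_j\,g'(t_j)\le0 .$$
Now discard repeated delivered samples, and move the others linearly from $S_i$ to $G_i$. Since $Y>0$, they remain distinct and earlier than $t$, so the error does not increase. Adding the remaining $G_i$ cannot increase it either. ∎

## V. Numerical Comparisons

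We evaluate our formulas for the example in [1], where $\sigma=1$, $\theta=0.5$, and the service times are exponential with mean 1. The age-optimal policy of [1, Theorem 4] has $S_{i+1}-S_i=\max\{Y_i,w\}$ and error
$$1-\frac{1-e^{-w}+e^{-2w}/2}{2(w+e^{-w})}.$$
Here $w\approx0.646$ if the rate constraint is inactive, and $w+e^{-w}=1/f_{\max}$ otherwise.

| $f_{\max}$ | Age-optimal policy of [1] | $\mathsf{mse}_{\rm off}(h_*)$ | Ratio |
|---|---|---|---|
| 0.25 | 0.877 | 0.537 | 1.6 |
| 0.5 | 0.787 | 0.313 | 2.5 |
| $\ge1$ | 0.738 | 0.164 | 4.5 |

As the perturbation vanishes, the best stop-and-wait policy in the class of [1] has the error in the second column. On suitable signals, uniform sampling approaches the third column. The last two entries of that column are below $\mathbb E[p(Y)]=0.5$, which in [1] is a lower bound even for signal-aware sampling of the exact OU process.

## VI. Conclusion

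We have studied whether signal-agnostic samples of a stationary Gaussian process should wait in a queue. For smooth totally positive covariances and positive service times, waiting is unnecessary. In general, forbidding it can cost an unbounded factor. Near the OU process, the best achievable error is the offline interpolation error, while stop-and-wait policies with unbounded service times remain governed by the age. How the largest gain grows with the order of the signal remains open.

## Appendix A: Proof of Lemma 1

Let $b'(\xi)=b(\xi)\mathbf 1\{{\rm dist}(\xi P,\mathbb Z)\ge\delta\}$, where $\delta>0$ is so small that $\|b-b'\|_1<\epsilon/2$. On the support of $b'$, the variable $z=e^{-2\pi i\xi P}$ lies in a proper closed arc of the unit circle. By Runge's theorem, each $z^{-k}$ is a uniform limit of polynomials in $z$ on this arc.

Since $e_{\tau-jP}=e_\tau z^j$, it follows that $e_\tau$ is in the $L^2(b')$-closure of ${\rm span}\{e_{\tau-jP}:j\ge k\}$ for every $k$. Hence, for every $A$,
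$$v_{b'}(t|\Gamma\cap(-\infty,t-A])=v_{b'}(t|\Gamma)\le v_b(t|\Gamma).\tag{7}$$

The sojourn time of sample $n$ is $D_n-S_n=\max_{k\le n}\{\sum_{j=k}^nY_j-(S_n-S_k)\}$. It is stochastically bounded by
$$P+\sup_{m\ge1}\Big\{\sum_{j=1}^mY_j-(m-1)P/n_0\Big\},$$
which is finite almost surely. Choose $A$ such that $(\|b\|_1+\epsilon)\,\mathbb P(D_n-S_n>A)\le\epsilon/2$ for all $n$. For $A'>A$, define
$$\Phi(s)=\frac1P\int_0^Pv_s(t|\Gamma\cap[t-A',t-A])\,dt .$$
If the last sample taken by time $t-A$ has sojourn time at most $A$, then it and all earlier samples are delivered by time $t$. Thus $\mathsf{mse}(\pi,s)\le\Phi(s)+\epsilon/2$ whenever $\|s-b\|_1\le\epsilon$.

By (7) and bounded convergence, we can choose $A'$ so that $\Phi(b')<\frac1P\int_0^Pv_b(t|\Gamma)\,dt+\epsilon/2$. By (2), the integrand of $\Phi$ is an infimum of continuous linear functionals of $s\in L^1$, and it is bounded by $\|s\|_1$. Fatou's lemma shows that $\Phi$ is upper semicontinuous. Every density sufficiently close to $b'$ therefore satisfies both required bounds.

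It remains to find a rational density close to $b'$. Convolve $b'$ with a narrow Cauchy density, and approximate the convolution in $L^1$ by a symmetric finite positive combination of shifted Cauchy densities. ∎

## Appendix B: Proof of Lemma 2

Write $u(t)=\int\hat u\,e_t\,d\xi$, and call the support of $\hat u$ the *spectrum* of $u$. Let $PW_B$ be the space of $L^2$ functions with spectrum in $[-B,B]$. Its elements are entire, and on $\mathbb R$ each of their derivatives is bounded by a constant times the $L^2$ norm. Let ${\rm sinc}\,t=\sin(\pi t)/(\pi t)$.

For regular $b$, the norm $\|u\|_b^2=\int|\hat u|^2/b$ is equivalent to the Sobolev $H^1(\mathbb R)$ norm. Hilbert space duality in (2) gives
$$v_b(t|\Gamma)=\sup\big\{|u(t)|^2/\|u\|_b^2:\ 0\ne u\in H^1,\ u|_\Gamma=0\big\}.\tag{8}$$
We also use the following standard fact: if $Z\subset\mathbb R$ is closed, then $C_c^\infty(\mathbb R\setminus Z)$ is dense in $\{u\in H^1:u|_Z=0\}$.

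Fix $\gamma\in(0,1)$ and let $B=\lambda/\gamma+1/2$. Call a set *thin* if some $F\in PW_B$ with $\|F\|_2\le2$ and $|F(0)|\ge1/2$ vanishes on it. Let $\Lambda=\{t_1,\dots,t_n\}$ and $\Gamma=\Lambda+T\mathbb Z$.

**Step 1.** *The set $\Gamma-x$ is thin for all $x\in[0,T]$ outside a set of measure at most $5\gamma T$.*

Let $V$ be the space of sequences $k\mapsto\sum_jc_je^{2\pi ikt_j/T}$. It is shift invariant and has dimension at most $n$. For an integer interval $J$ and $k\in J$, let
$$\ell(k,J)=\sup\Big\{|g(k)|^2:g\in V,\ \sum_{l\in J}|g(l)|^2\le1\Big\}.$$
This is a diagonal entry of the orthogonal projector onto $V|_J$, so $\sum_{k\in J}\ell(k,J)\le n$. It does not increase when $J$ grows.

Let $N=\lfloor\lambda T/\gamma\rfloor$. For $0\le k\le N$,
$$\ell(0,[-N,N])\le\ell(0,[-k,N-k])=\ell(k,[0,N]).$$
Averaging over $k$ gives $\ell(0,[-N,N])\le n/(N+1)\le\gamma$.

Let $(a_k)$ be the projection of the unit vector at $0$ onto the orthogonal complement of $V|_{[-N,N]}$. Then $\psi(t)=\sum_k\bar a_ke^{2\pi ikt/T}$ vanishes on $\Gamma$, and
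$$\frac1T\int_0^T|1-\psi|^2dt=\ell(0,[-N,N])\le\gamma .$$
The function $F_x(t)=\psi(x+t)\,{\rm sinc}\,t$ belongs to $PW_B$ and vanishes on $\Gamma-x$. The averages over $x\in[0,T]$ of $|F_x(0)-1|^2$ and $\|F_x-{\rm sinc}\|_2^2$ are both at most $\gamma$. Since $\|{\rm sinc}\|_2=1$, Markov's inequality completes the step.

**Step 2.** *There is $\Omega=\Omega(b,B,\gamma)$ such that every thin set $\Gamma'$ admits a Schwartz function $u\ne0$ with spectrum in $[-\Omega,\Omega]$ and*
$$u|_{\Gamma'}=0,\qquad |u(0)|^2/\|u\|_b^2\ge v_b(0|\Gamma')-\gamma.\tag{9}$$

Suppose that this fails for $\Omega=k$ and a thin set $\Gamma_k$, for every integer $k\ge1$. Let $F_k$ be the function that makes $\Gamma_k$ thin. Along a subsequence, $F_k\to F\in PW_B$ locally uniformly in $\mathbb C$, with $F(0)\neq0$. We may also assume that ${\rm dist}(z,\Gamma_k)$ converges in $[0,\infty]$ for each real zero $z$ of $F$. Let $Z$ be the closed discrete set of those zeros for which the limit is $0$.

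The map $\tau\mapsto e_\tau$ is continuous into $L^2(b)$, so $\limsup_kv_b(0|\Gamma_k)\le v_b(0|Z)$. By (8), there is a nonzero $u_0\in C_c^\infty(\mathbb R\setminus Z)$ with
$$|u_0(0)|^2/\|u_0\|_b^2>v_b(0|Z)-\gamma.\tag{10}$$

Let $Q$ be the monic polynomial whose roots are the zeros of $F$ in ${\rm supp}\,u_0$, counted with multiplicity. By Hurwitz's theorem, there are monic polynomials $Q_k\to Q$ of the same degree such that $F_k/Q_k$ is entire. No root of $Q$ is in $Z$, so no root of $Q_k$ is in $\Gamma_k$ for large $k$. Hence $H_k=F_k/Q_k$ vanishes on $\Gamma_k$.

By the maximum principle, $H_k\to H=F/Q$ locally uniformly. The $H_k$ have exponential type at most $2\pi B$ and are bounded in $L^2(\mathbb R)$. They are therefore bounded in $PW_B$.

Since $H$ has no zero on ${\rm supp}\,u_0$, we have $u_0/H\in C_c^\infty$. Approximate $u_0/H$ in $H^1$ by a Schwartz function $\phi$ with compact spectrum, so closely that $\phi H$ also satisfies (10). The functions $\phi H_k$ are Schwartz, vanish on $\Gamma_k$, and have spectra in one bounded interval. By dominated convergence, $\phi H_k\to\phi H$ in $H^1$. Thus $\phi H_k$ satisfies (9) for $\Gamma_k$ when $k$ is large, a contradiction.

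**Step 3.** *Removing a small set of frequencies.*

Let $I=[-\Omega,\Omega]$ and $U=\{\omega\in I:s(\omega)\ge(1-\gamma)b(\omega)\}$. Then
$$|I\setminus U|\le\frac{\epsilon}{\gamma\inf_Ib}.$$
For $\xi\in[0,1/T)$ and $J\in\{I,U\}$, let $J_\xi$ be the finite set $J\cap(\xi+\mathbb Z/T)$. Define
$$w_{J,\xi}(x)=\min_{c\in\mathbb C^n}\sum_{\omega\in J_\xi}b(\omega)\Big|e_x(\omega)-\sum_jc_je_{t_j}(\omega)\Big|^2,\qquad W_J(x)=\int_0^{1/T}w_{J,\xi}(x)\,d\xi .$$
Allowing the coefficients in (2) to depend on $\xi$ can only lower the infimum. Hence
$$v_s(x|\Lambda)\ge(1-\gamma)W_U(x)\ge W_U(x)-\gamma\|b\|_1.\tag{11}$$

We next compare $W_U$ with $W_I$. Let $z_x=(\sqrt{b(\omega)}\,e_x(\omega))_{\omega\in I_\xi}$. Then $w_{I,\xi}(x)$ is the squared distance from $z_x$ to ${\rm span}\{z_{t_j}\}$. Adding the coordinate vectors of $I_\xi\setminus U_\xi$ to this span changes the squared distance to $w_{U,\xi}(x)$. Therefore
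$$w_{I,\xi}(x)-w_{U,\xi}(x)=\|\mathsf Pz_x\|^2,$$
where $\mathsf P$ is an orthogonal projector, independent of $x$, of rank at most $\#(I_\xi\setminus U_\xi)$. Moreover, $\int_0^Tz_xz_x^*\,dx=T\,{\rm diag}(b(\omega))$. Integrating over $x$ and $\xi$ gives
$$W_I\ge W_U,\qquad\int_0^T(W_I-W_U)\,dx\le T\|b\|_\infty|I\setminus U|.\tag{12}$$

Finally, we bound $W_I$ from below. Let $u\ne0$ be a Schwartz function with spectrum in $I$ that vanishes on $\Gamma$. By Poisson summation,
$$u_\xi(t):=\sum_{\omega\in I_\xi}\hat u(\omega)e_t(\omega)=T\sum_{k\in\mathbb Z}u(t+kT)e^{-2\pi i\xi kT}.$$
Thus $u_\xi$ vanishes on $\Lambda$, and we may subtract any $\sum_jc_ju_\xi(t_j)$ from $u_\xi(x)$. The Cauchy–Schwarz inequality then gives
$$|u_\xi(x)|^2\le w_{I,\xi}(x)\sum_{\omega\in I_\xi}|\hat u(\omega)|^2/b(\omega).$$
Since $u(x)=\int_0^{1/T}u_\xi(x)\,d\xi$, a second application gives $|u(x)|^2\le W_I(x)\|u\|_b^2$. By Step 2, translated by $x$,
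$$W_I(x)\ge v_b(x|\Gamma)-\gamma\quad\text{whenever }\Gamma-x\text{ is thin}.\tag{13}$$

Combining Step 1 with (11)–(13), we obtain
$$\frac1T\int_0^T[v_b(x|\Gamma)-v_s(x|\Lambda)]^+dx\le\gamma(1+6\|b\|_1)+\frac{\epsilon\|b\|_\infty}{\gamma\inf_Ib}.$$
The interval $I$ does not depend on $T$, $\Lambda$ or $s$. Choose $\gamma$ small, and then $\epsilon$ small. ∎

## Appendix C: Proof of Lemma 3

*Upper bounds.* Trigonometric polynomials are dense in $L^2$ of any finite measure on the circle. Hence every bounded $1/h$-periodic function lies in the $L^2(b_M)$-closure of ${\rm span}\{e_{kh}:k\in\mathbb Z\}$.

In (a), let $g$ be the $1/h$-periodic extension of $e_t|_{\mathcal E}$. Then $\int|e_t-g|^2b_M\le4\|s_0\|_1=4$.

In (b), let $g=g_0+g_1e_{1/2}$, where $g_0$ and $g_1$ are $\frac12$-periodic and are defined on $(\frac14,\frac34)$ by
$$g_0(\xi)=\frac{e_t(\xi)+e_t(\xi-1)}2,\qquad g_1(\xi)e_{1/2}(\xi)=\frac{e_t(\xi)-e_t(\xi-1)}2 .$$
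Then $g$ lies in the closed span of $\{e_\tau:\tau\in\{0,\frac12\}+2\mathbb Z\}$. Since $e_{1/2}(\xi-1)=-e_{1/2}(\xi)$, we have $g=e_t$ on $\mathcal E$. Also $|g|\le2$, so the error is at most $9$.

*Lower bounds.* Suppose that the lower bound in (a) or (b) fails. For every large integer $k$, there is then a set $\Gamma_k$ that satisfies the hypothesis with $L=k$ and has $v_{b_k}(0|\Gamma_k)<K$. By (2) and the Cauchy–Schwarz inequality, there is a finite sum
$$\nu_k(u)=u(0)-\sum_{\tau\in\Gamma_k}c_\tau u(\tau)$$
with $|\nu_k(u)|\le\sqrt K\|u\|_{b_k}\le\sqrt K\|u\|_{s_0}$. Along a subsequence, $\nu_k$ converges weakly to a continuous functional $\nu$ on $H^1$. This limit has two properties.

(P1) If $u\in H^1$ has spectrum in the closure of $\mathcal E$, then $\nu(u)=0$. Indeed, $\|u\|_{b_k}\to0$.

(P2) Let $Z$ be closed, and suppose that each compact set disjoint from $Z$ avoids $\Gamma_k$ for large $k$. Then $\nu(u)=u(0)$ for every $u\in H^1$ that vanishes on $Z$. This is clear for $u\in C_c^\infty(\mathbb R\setminus Z)$, and it extends by density.

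*Part (b).* Along a subsequence, the offsets converge to some $a\in[\frac14,\frac34]$. Then (P2) applies with $Z=a+\mathbb Z$. The function $u(t)=\sin(\pi(t-a))\,{\rm sinc}(t/2)$ vanishes on $Z$ and has spectrum in the closure of $\mathcal E$. Thus $0=\nu(u)=-\sin\pi a$, a contradiction.

*Part (a).* By a diagonal argument, the sets $\Gamma_k\cap(0,k)$ converge locally, along a subsequence, to a $y$-separated set $\Gamma_\infty\subset[\gamma,\infty)$. Then (P2) applies with $Z=(-\infty,-\gamma]\cup\Gamma_\infty$.

Choose $B$ with $1/(2y)<B<1/(2h)$, and let $\beta=1/(2h)-B$. Since $2B>1/y$, Ingham's inequality [11] gives $c>0$ such that
$$\int_{-B}^B\Big|\sum_\tau a_\tau e_\tau\Big|^2d\xi\ge c\sum_\tau|a_\tau|^2$$
for all finite sums over a $y$-separated set. Apply it to $\Gamma_\infty\cup\{-y\}$. It follows that $\{e_\tau:\tau\in\Gamma_\infty\}$ is not complete in $L^2(-B,B)$. Hence some nonzero $\Psi\in PW_B$ vanishes on $\Gamma_\infty$. After dividing by a power of $t$ and rescaling, we may assume that $\Psi(0)=1$.

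The functional $\mu(\phi)=\nu(\Psi\phi)$ is continuous on $H^1$. It can thus be written as $\mu(\phi)=\int\hat\phi\rho\,d\xi$, where $\rho/\sqrt{1+\xi^2}\in L^2$. By (P1), $\rho=0$ almost everywhere on $(-\beta,\beta)$. By (P2), $\mu(\phi)=\phi(0)$ whenever $\phi$ vanishes on $(-\infty,-\gamma]$.

Take $\phi\in C_c^\infty(-\gamma,\gamma)$ with $\phi(0)=1$, and define
$$f(x)=\mu(\phi(\cdot-x))=\int\hat\phi\rho\,e^{-2\pi i\xi x}\,d\xi.$$
The function $f$ is continuous and square integrable, with $f(0)=1$ and $f(x)=0$ for $x\ge\gamma$. Its Fourier transform vanishes on $(-\beta,\beta)$. However, a nonzero $L^2$ function supported on a half-line has a Fourier transform that is nonzero almost everywhere [9]. This contradiction completes the proof. ∎
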